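# Metric Regularity with the Optimal Modulus, Normals to Set Images, and Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonexpansive mappings that are metrically regular onto their ranges with modulus one. No differentiability is assumed, and the class contains the eigenvalue mapping of symmetric matrices. For such mappings between Euclidean spaces we prove that the range is a chamber of a discrete reflection group, although the fibers need not be orbits or even smooth manifolds. Every chamber occurs. In the same setting we obtain equality formulas for Fréchet, Hölder, and limiting normals to inverse images of arbitrary sets, and for Fréchet normals, relative to the range, to metrically regular direct images. If the domain may be an infinite-dimensional Hilbert space while the target remains Euclidean, the possible ranges are exactly the polyhedra without obtuse dihedral angles.

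**Keywords** Variational analysis · Restrictive metric regularity · Normal cones · Set images · Submetries · Spectral sets · Reflection groups

**Mathematics Subject Classifications (2020)** Primary 49J52 · 49J53; Secondary 20F55 · 53C23 · 90C31

## 1 Introduction

The subject of this paper is *metric regularity of nonsmooth mappings onto their ranges*. This property, called *restrictive metric regularity* (RMR), was introduced by Mordukhovich and Wang [14] as a substitute for surjectivity of the derivative. Mordukhovich, Nam, and Wang [13] used it to compute generalized normals to direct and inverse images under differentiable mappings. For nonsmooth mappings they obtained upper estimates only, and they pointed out the absence of equalities even in finite dimensions [13, Remark 5.5].

One important nonsmooth mapping does have an exact calculus. Let $\lambda$ assign to a symmetric matrix its ordered eigenvalues. Lewis [11] computed the normals to $\lambda^{-1}(\Theta)$ for permutation-invariant sets $\Theta$. Extensions of his theorem, such as [2], postulate a group and a spectral decomposition. However, $\lambda$ also has a purely metric property:

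$$\operatorname{dist}\big(x;f^{-1}(y)\big)=\|f(x)-y\|\quad\text{for all }x\in X\text{ and }y\in f(X). \tag{1.1}$$

Thus it is RMR, and the product of its Lipschitz constant and its regularity modulus has the least possible value, one. We call mappings satisfying (1.1) *isometrically regular*.

Our goal is to show that, in finite dimensions, this property alone produces the spectral decomposition, the exact calculus, and the group. The main results are as follows.

**(A)** The ranges of isometrically regular mappings between Euclidean spaces are exactly the *chambers of discrete reflection groups* (Theorem 6.4).

**(B)** For these mappings, Fréchet, Hölder, and limiting normals to every inverse image are given by *equalities*. The same holds for Fréchet normals, relative to the range, to metrically regular direct images (Theorems 4.1 and 4.2).

**(C)** The ranges of isometrically regular mappings from Hilbert spaces to Euclidean spaces are exactly the *nonobtuse polyhedra* (Theorem 5.3). Hence (A) fails in infinite dimensions.

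Mappings satisfying (1.1) appear in two separate theories. In optimization, the norm-preserving ones between Euclidean spaces are the finite-dimensional *Fan–Theobald–von Neumann systems* of Gowda [5, 6]; see [7] for their convex analysis. By (A), each such system has a finite reflection group.

In geometry these mappings are known as *submetries* onto their ranges [1]. When the fibers are discrete, or form an isoparametric family, reflection groups are known to arise; see Lange [10] and Terng [19]. More generally, the angle condition beh(A) is elementary for *transnormal* submetries, whose fibers are all manifolds without boundary, because a line normal to one fiber then stays normal to all the fibers that it meets.

General submetries were studied by Kapovitch and Lytchak [8]. For finite-dimensional domains, our Proposition 3.4 and the bound $\pi/2$ on dihedral angles follow from their theory. They leave open whether general submetries have more base spaces than transnormal ones. Result (A) shows that they do not when the total space is Euclidean and the base is a subset of a Euclidean space. To our knowledge, (A), (C), and the formulas in (B) at this level of generality are new.

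The difficulty in (A) is that normals to a fiber can be *one-sided*, so that no reflection can be performed in the domain. We show that reflections nevertheless act on the set of focal angles that occur with positive Lebesgue measure. This is modeled on Münzner's argument [16] for smooth isoparametric hypersurfaces. Here the fibers are nonsmooth and the curvatures vary, and we replace his constancy assumption by Fubini's theorem and the irreducibility of a conic.

The paper is arranged as follows. Section 2 collects the normal cones and the facts on polyhedra that we need. In Section 3 we construct *frames*, which take the place of adjoint derivatives. Section 4 contains the calculus rules. Section 5 determines the ranges for Hilbert domains, and Section 6 does so for Euclidean domains.

Throughout, $X$ is a real Hilbert space and $Y$ is a finite-dimensional Euclidean space. Both are identified with their duals. We write $\mathbb B$ for the closed unit ball, $\operatorname{ri}$ for the relative interior, $\Pi_C$ for the projection onto a closed convex set $C$, and $|E|$ for the Lebesgue measure of $E$. The symbol $\operatorname{Lim\,sup}$ denotes the Painlevé–Kuratowski outer limit.

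## 2 Generalized Normals and Polyhedra

Our references for generalized differentiation are [12, 18]. Let $\bar x\in\Omega\subset X$.

- The *Fréchet normal cone* $\widehat N(\bar x;\Omega)$ consists of all $x^*$ with $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$.
- For $s\in(0,1]$, the *Hölder $s$-normal cone* $\widehat N^s(\bar x;\Omega)$ is defined with $O(\|x-\bar x\|^{1+s})$ on the right-hand side.
- In finite dimensions, the *limiting normal cone* $N(\bar x;\Omega)$ is the outer limit of $\widehat N(x;\Omega)$ as $x\to\bar x$ in $\Omega$.

We use two standard facts. First, each element of $\widehat N(\bar x;\Omega)\cap\mathbb B$ is a Fréchet subgradient of $\operatorname{dist}(\cdot;\Omega)$ at $\bar x$ [12, Corollary 1.96]. Second, in finite dimensions $\widehat N(\bar x;\Omega)$ is the polar of the *contingent cone* $T(\bar x;\Omega)$. If, in addition, $\Omega$ is closed and $N(\bar x;\Omega)=\widehat N(\bar x;\Omega)$, then by [18, Corollary 6.30]

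$$\operatorname{dist}(\bar x+\tau u;\Omega)=o(\tau)\ \text{ as }\tau\downarrow0\quad\text{for all }u\in T(\bar x;\Omega). \tag{2.1}$$

Let $K\subset Y$ be closed and convex, and let $\bar y\in\Theta\subset K$. In the spirit of [15], define the *normal cones relative to $K$* by

$$\widehat N_K(\bar y;\Theta):=\widehat N(\bar y;\Theta)\cap T(\bar y;K),\qquad \widehat N^s_K(\bar y;\Theta):=\widehat N^s(\bar y;\Theta)\cap T(\bar y;K),$$

$$N_K(\bar y;\Theta):=\operatorname*{Lim\,sup}_{y\to\bar y,\ y\in\Theta}\widehat N_K(y;\Theta).$$

A closed convex set $K$ is *locally polyhedral* if its intersection with every cube is a polytope. The following notions are understood in the affine hull of $K$, so suppose that $\operatorname{int}K\ne\emptyset$. Then

$$K=\{y\mid d_i(y)\ge0\text{ for all }i\},\qquad d_i(y):=\langle\nu_i,y\rangle-b_i, \tag{2.2}$$

where the $\nu_i$ are the inner unit normals to the locally finite family of facets $F_i$. Two facets are *adjacent* if they meet in a face of codimension two. Their *dihedral angle* $\alpha\in(0,\pi)$ is then given by $\cos\alpha=-\langle\nu_i,\nu_j\rangle$. We call $K$ *nonobtuse* if no dihedral angle exceeds $\pi/2$. The next observation is classical.

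**Proposition 2.1** (normals to nonobtuse sets) *If $K$ is locally polyhedral and nonobtuse, then $\langle\nu_i,\nu_j\rangle\le0$ for all $i\ne j$. In particular, $K$ has finitely many facets.*

*Proof* For $y\in K$, put $y':=y-d_i(y)\nu_i$. Then $d_i(y')=0$ and
$$d_j(y')=d_j(y)-d_i(y)\langle\nu_i,\nu_j\rangle,$$
which is nonnegative when $F_j$ is adjacent to $F_i$. These inequalities describe $F_i$ within its hyperplane, so $y'\in K$. Taking any $j\ne i$ and $y\in F_j\setminus F_i$ now gives $\langle\nu_i,\nu_j\rangle\le0$. Finiteness follows from compactness of the unit sphere. □

We also use the Poincaré–Coxeter theorem [20, Chapter 5]. *Suppose that every dihedral angle of a polyhedron $K$ has the form $\pi/k$ with $k\in\mathbb N$. Then the group $W$ generated by the reflections in its facet hyperplanes is discrete, the sets $wK$ with $w\in W$ form a locally finite tiling, and each orbit meets $K$ exactly once.* These polyhedra are the *chambers* of discrete reflection groups. The trivial group is allowed, and $W$ is finite if $K$ is a cone. The *folding mapping* $f_W$ sends a point to the unique point of its orbit in $K$.

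## 3 Isometric Regularity and Frames

As in [13], the restriction $f\colon\Omega\to f(\Omega)$ is *metrically regular around* $\bar x\in\Omega$ with modulus $\mu$ if

$$\operatorname{dist}\big(x;f^{-1}(y)\cap\Omega\big)\le\mu\|f(x)-y\| \tag{3.1}$$

for all $x\in\Omega$ near $\bar x$ and all $y\in f(\Omega)$ near $f(\bar x)$. It is metrically regular *at* $\bar x$ if (3.1) is required only for $x=\bar x$. The RMR property is the case $\Omega=X$. We denote by $\operatorname{reg}f(\bar x)$ the infimum of the RMR moduli around $\bar x$, and by $\operatorname{lip}f(\bar x)$ the infimum of the local Lipschitz constants. In (1.1), the inequality "$\le$" is global RMR with $\mu=1$, and "$\ge$" means that $f$ is nonexpansive.

Let $f\colon X\to Y$ be isometrically regular, and put $K:=f(X)$. By (1.1), a sequence in $K$ with summable increments lifts to a Cauchy sequence in $X$. Hence $K$ is closed.

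Given $y,y'\in K$, choose $x\in f^{-1}(y)$ and $x_k\in f^{-1}(y')$ with $\|x_k-x\|\to\|y'-y\|$. Nonexpansiveness and the parallelogram law give $f((x+x_k)/2)\to(y+y')/2$. Hence $K$ is convex.

Constant mappings need no discussion. Replacing $Y$ by the affine hull of $K$, *we assume from now on that* $\operatorname{int}K\ne\emptyset$ and $\dim Y\ge1$.

**Definition 3.1** (frames) A FRAME of $f$ is an affine isometric embedding $\sigma\colon Y\to X$ such that $f(\sigma(y))=y$ for all $y\in K$. It passes through $x$ if $\sigma(f(x))=x$. We denote by $\mathcal U(x)$ the set of linear parts of the frames through $x$.

A nonexpansive mapping that has a frame through every point is isometrically regular. This gives the following examples.

**Example 3.2** (isometrically regular mappings)

(a) The eigenvalue mapping is nonexpansive in the Frobenius norm. It has the frames $y\mapsto Q\operatorname{Diag}(y)Q^*$ with $Q$ orthogonal.

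(b) A folding mapping $f_W$ is continuous and isometric on each tile, hence nonexpansive. Every $w\in W$ is a frame.

(c) Let $C\subset\mathbb R^n$ be a closed convex cone such that both $C$ and its polar $C^\circ$ contain a line. Put
$$f(x):=\big(\|\Pi_Cx\|,\|\Pi_{C^\circ}x\|\big).$$
By Moreau's decomposition, $f$ is nonexpansive, and each $x$ lies on a frame $y\mapsto y_1a+y_2b$ with orthogonal unit vectors $a\in C$ and $b\in C^\circ$. The two lines supply these vectors when a projection vanishes. The fiber over $(1,0)$ is the intersection of $C$ with the unit sphere, which may have boundary and corners.

**Theorem 3.3** (existence and properties of frames) *Let $f\colon X\to Y$ be isometrically regular, and let $O:=f^{-1}(\operatorname{int}K)$. The following assertions hold:*

(i) *The set $O$ is open and dense, and $\mathcal U(x)$ is a singleton $\{U_x\}$ for each $x\in O$.*

(ii) *If $U\in\mathcal U(x)$ and $f(x)+u\in K$, then*

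$$\langle Uu,x'-x\rangle\le\langle u,f(x')-f(x)\rangle+\tfrac12\|x'-x\|^2\quad\text{for all }x'\in X. \tag{3.2}$$

(iii) *On $O$, the mapping $f$ has the locally Lipschitz derivative $\nabla f(x)=U_x^*$.*

(iv) *If $\dim X<\infty$, then $\mathcal U(\cdot)$ has nonempty values and closed graph. Moreover, any two points with $\|f(x')-f(x)\|=\|x'-x\|$ lie on a common frame.*

*Proof* The density of $O$ follows from (1.1). Let $x\in O$, and translate so that $x=0$ and $f(x)=0$. For each $y\in K$, choose $s_k(y)\in f^{-1}(y)$ with $\|s_k(y)\|\to\|y\|$. Nonexpansiveness yields

$$\limsup_{k,l\to\infty}\langle s_k(y),s_l(z)\rangle\le\langle y,z\rangle\quad\text{for all }y,z\in K. \tag{3.3}$$

Take $\varepsilon>0$ with $-\varepsilon y\in K$. Then (3.3) implies that $\varepsilon s_k(y)+s_l(-\varepsilon y)\to0$ as $k,l\to\infty$. Thus $s_k(y)$ has a limit $s(y)$ independent of the choices made, and $s(-\varepsilon y)=-\varepsilon s(y)$. Applying (3.3) to both $y$ and $-\varepsilon y$ shows that $s$ preserves inner products. Hence $s$ extends to a linear isometry, which is the only frame through $x$. This proves (i).

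Assertion (ii) follows by squaring the inequality $\|x+Uu-x'\|\ge\|f(x)+u-f(x')\|$.

If $f(x)+\delta\mathbb B\subset K$, then (3.2) gives
$$\|f(x')-f(x)-U_x^*(x'-x)\|\le\|x'-x\|^2/(2\delta).$$
Suppose that also $f(x')+\delta\mathbb B\subset K$. Apply this estimate to the pairs $(x,x')$, $(x,x'+h)$, and $(x',x'+h)$ with $\|h\|=\|x'-x\|$. We get $\|U_x-U_{x'}\|\le3\|x-x'\|/\delta$, which proves (iii).

The graph of $\mathcal U(\cdot)$ is closed because $f$ is continuous. If $\dim X<\infty$, its values are nonempty by (i) and compactness. Finally, let $x,x'$ be as in (iv), and put $e:=(x'-x)/2$ and $u:=(f(x')-f(x))/2$. Then $f(x+e)=f(x)+u$. For $U\in\mathcal U(x+e)$ we have $f(x+e+Uu)=f(x')$, so $\|e+Uu\|\ge2\|u\|$. Hence $Uu=e$, and this frame passes through $x$ and $x'$. □

The next result extends to Hilbert domains, for Euclidean targets, two properties established in [8].

**Proposition 3.4** (normals to fibers and local polyhedrality) *Let $f\colon X\to Y$ be isometrically regular. For each $y\in K$ there is $\delta>0$ such that:*

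(i) *$\|f(x+\delta x^*)-y\|=\delta$ whenever $f(x)=y$ and $x^*\in\widehat N(x;f^{-1}(y))$ is a unit vector;*

(ii) *$y+\big(T(y;K)\cap\delta\mathbb B\big)\subset K$.*

*Consequently, $K$ is locally polyhedral.*

*Proof* Every unit vector of $T(y;K)$ has positive inner product with some element of $K-y$. By compactness, there are $u_1,\dots,u_l\in K-y$ and $c>0$ with $\max_i\langle u_i,v\rangle\ge c\|v\|$ on $T(y;K)$. Put $M:=f^{-1}(y)$ and
$$\varphi(x):=\max_i\big(\|u_i\|^2-\|f(x)-y-u_i\|^2\big).$$

The function $\|\cdot\|^2-\operatorname{dist}^2(\cdot;S)$ is convex for every nonempty set $S$. By (1.1), therefore, $\varphi+\|\cdot\|^2$ is convex. Moreover, $\varphi=0$ on $M$, and $\varphi\ge c\operatorname{dist}(\cdot;M)$ wherever this distance is at most $c$.

For $x$ and $x^*$ as in (i), it follows that $cx^*$ is a Fréchet subgradient of $\varphi$ at $x$. Convexity gives
$$\varphi(x')\ge c\langle x^*,x'-x\rangle-\|x'-x\|^2\quad\text{for all }x'.$$
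For $x'\in M$ and $\delta:=c/2$, this says that $\|x+\delta x^*-x'\|\ge\delta$. Thus (i) holds by (1.1).

Let $u$ be a unit vector with $y+\varepsilon u\in K$ for some $\varepsilon\in(0,\delta)$. Take any frame $\sigma$ with linear part $U$, and put $x:=\sigma(y)$. By (3.2), $Uu\in\widehat N(x;M)$. By (i), $f$ is isometric, hence affine, on the segment $[x,x+\delta Uu]$. Therefore $y+\delta u\in K$, and (ii) follows by taking closures.

By (ii), the intersection of $K$ with a cube coincides, near each of its points, with a cone having that point as a vertex. Its extreme points thus have no accumulation point, so it is a polytope; cf. [9]. □

## 4 Generalized Normals to Inverse and Direct Images

In this section $X$ is finite-dimensional. We show that the family $\mathcal U(\bar x)$ plays the role that $\nabla f(\bar x)^*$ has in the equalities of [13, 14].

**Theorem 4.1** (normals to inverse images) *Let $f$ be an isometrically regular mapping between Euclidean spaces with range $K$. Let $\Theta\subset K$ and $\bar y:=f(\bar x)\in\Theta$. Then*

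$$\widehat N\big(\bar x;f^{-1}(\Theta)\big)=\bigcup_{U\in\mathcal U(\bar x)}U\widehat N_K(\bar y;\Theta), \tag{4.1}$$

$$\widehat N^s\big(\bar x;f^{-1}(\Theta)\big)=\bigcup_{U\in\mathcal U(\bar x)}U\widehat N^s_K(\bar y;\Theta)\quad\text{for }0<s\le1, \tag{4.2}$$

$$N\big(\bar x;f^{-1}(\Theta)\big)=\bigcup_{U\in\mathcal U(\bar x)}UN_K(\bar y;\Theta). \tag{4.3}$$

*Proof* Let $u\in T(\bar y;K)$ and $U\in\mathcal U(\bar x)$. By Proposition 3.4(ii), $\bar y+\varepsilon u\in K$ for some $\varepsilon>0$. Thus (3.2) gives
$$\langle Uu,x-\bar x\rangle\le\langle u,f(x)-\bar y\rangle+\|x-\bar x\|^2/(2\varepsilon).$$
Since $f$ is nonexpansive, this proves "$\supset$" in (4.1) and (4.2).

Conversely, let $x^*$ be a unit Fréchet or Hölder normal to $f^{-1}(\Theta)$ at $\bar x$. Then it is a Fréchet normal to $f^{-1}(\bar y)$. By Proposition 3.4(i) and Theorem 3.3(iv), some frame $\sigma$ passes through both $\bar x$ and $\bar x+\delta x^*$. Hence $x^*=Uu$, where $U$ is the linear part of $\sigma$ and $u\in T(\bar y;K)$. Since $\sigma$ is an isometry with $\sigma(\Theta)\subset f^{-1}(\Theta)$, the identity
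$$\langle u,y-\bar y\rangle=\langle x^*,\sigma(y)-\bar x\rangle$$
shows that $u$ is a normal to $\Theta$ of the same type.

The inclusion "$\subset$" in (4.3) follows from (4.1), compactness of the set of linear isometries, and closedness of the graph of $\mathcal U(\cdot)$. For the opposite inclusion, let $u_k\in\widehat N_K(y_k;\Theta)$ with $(y_k,u_k)\to(\bar y,u)$. Let $\sigma$ be a frame through $\bar x$ with linear part $U$. By (4.1), $Uu_k$ is a Fréchet normal to $f^{-1}(\Theta)$ at $\sigma(y_k)$, and $\sigma(y_k)\to\bar x$. □

**Theorem 4.2** (Fréchet normals to direct images) *Let $f$ be as in Theorem 4.1, let $\bar x\in\Omega\subset X$, and put $\bar y:=f(\bar x)$. If $f\colon\Omega\to f(\Omega)$ is metrically regular at $\bar x$, then*

$$\widehat N_K\big(\bar y;f(\Omega)\big)=T(\bar y;K)\cap\bigcap_{U\in\mathcal U(\bar x)}U^{-1}\big(\widehat N(\bar x;\Omega)\big). \tag{4.4}$$

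*Proof* The inclusion "$\subset$" follows from (4.1) with $\Theta=f(\Omega)$.

Let $u$ belong to the right-hand side, and choose $\varepsilon>0$ with $\bar y+\varepsilon u\in K$. Take $y_k\to\bar y$ in $f(\Omega)\setminus\{\bar y\}$. Metric regularity provides $x_k\in\Omega\cap f^{-1}(y_k)$ with $\|x_k-\bar x\|=O(\|y_k-\bar y\|)$. Choose $U_k\in\mathcal U(x_k)$. After passing to a subsequence, $U_k\to U\in\mathcal U(\bar x)$.

Apply (3.2) at $x_k$ with $x'=\bar x$ and $u_k:=\bar y+\varepsilon u-y_k$. This gives
$$\langle u_k,y_k-\bar y\rangle\le\langle U_ku_k,x_k-\bar x\rangle+\tfrac12\|x_k-\bar x\|^2.$$
Here $u_k\to\varepsilon u$ and $U_ku_k\to\varepsilon Uu\in\widehat N(\bar x;\Omega)$. Hence $\langle u,y_k-\bar y\rangle\le o(\|y_k-\bar y\|)$, as required. □

**Remark 4.3** (comparison with known formulas) If $\bar y\in\operatorname{int}K$, then $\mathcal U(\bar x)=\{\nabla f(\bar x)^*\}$, and the formulas above take the form given in [13]. On the boundary, relative cones are needed: consider $f=|\cdot|$, $\Theta=[0,1]$, and $\bar x=0$.

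For the eigenvalue mapping, Theorem 3.3(i) shows that Example 3.2(a) lists all the frames. Applying Theorem 4.1 to this mapping and to the mapping that sorts coordinates recovers the Fréchet and limiting formulas of [11].

## 5 Ranges of Mappings on Hilbert Spaces

We now study normals to the range itself. The first lemma says that a frame can always be turned about a facet.

**Lemma 5.1** (turning a frame) *Let $\sigma$ be a frame of an isometrically regular mapping $f\colon X\to Y$. Let $F$ be a facet of $K$ with inner unit normal $\nu$, and let $e\in X$. Then there are frames $\sigma_k$ with linear parts $U_k$ such that $\sigma_k\to\sigma$ pointwise on the hyperplane of $F$ and $\liminf_k\langle U_k\nu,e\rangle\ge0$.*

*Proof* Take $y\in\operatorname{ri}F$, and put $x:=\sigma(y)$. Choose $\tau_k\downarrow0$ and $e_k\to e$ with $x_k:=x+\tau_ke_k\in O$. Let $\sigma_k$ be the frame through $x_k$.

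For some $\delta>0$ and all large $k$, we have $f(x_k)+\delta\nu\in K$. Since $\langle\nu,y-f(x_k)\rangle\le0$, inequality (3.2) at $x_k$ gives
$$-\delta\tau_k\langle U_k\nu,e_k\rangle\le\tfrac12\tau_k^2\|e_k\|^2.$$
This proves the assertion on the lower limit.

Clearly $\sigma_k(y)\to x$. Let $U$ be the linear part of $\sigma$. If $y\pm u\in F$, then $\|\sigma_k(y+u)-\sigma(y-u)\|\ge2\|u\|$. Thus $\liminf_k\|U_ku+Uu\|\ge2\|u\|$, which forces $U_ku\to Uu$. □

The second lemma is the inductive step of our construction. For a polyhedron $K$ and $y\in K$, let $K(y)$ be the smallest face containing $y$.

**Lemma 5.2** (leaving a facet by one additional variable) *Let $K$ in (2.2) be a nonobtuse polyhedron, and fix $i$. There is a nonexpansive mapping $R_i\colon K\times\mathbb R\to K$ such that:*

(i) *$R_i(y,0)=y$, and $d_i(R_i(y,t))>0$ for $t\ne0$;*

(ii) *if $z=R_i(y,t)$ and $z'\in K(z)$, then $z'=R_i(y',t')$ for some $(y',t')\in K(y)\times\mathbb R$ with $\|y'-y\|^2+|t'-t|^2=\|z'-z\|^2$.*

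*Proof* For $t\ne0$, call a continuous curve $\gamma\colon[0,1]\to K$ a *$t$-trajectory* if $d_i(\gamma)>0$ on $(0,1]$ and, except at finitely many points,

$$\dot\gamma=\frac{t^2}{2d_i(\gamma)}\nu_i+\sum_{j\ne i}c_j\nu_j,\qquad c_j\ge0,\quad c_jd_j(\gamma)=0. \tag{5.1}$$

The coefficients $c_j$ may depend on time. The $0$-trajectories are the constant curves, for which all terms in (5.1) are taken to be zero.

Let $\gamma$ be a $t$-trajectory and $\gamma'$ a $t'$-trajectory, and write $d:=d_i(\gamma)$ and $d':=d_i(\gamma')$. Then

$$\frac{d}{ds}\|\gamma-\gamma'\|^2=\Big(\frac{t^2}{d}-\frac{t'^2}{d'}\Big)(d-d')-2\sum_{j\ne i}\big(c_jd_j(\gamma')+c_j'd_j(\gamma)\big)\le(t-t')^2. \tag{5.2}$$

Thus $\gamma$ is determined by $t$ and $y=\gamma(0)$, and $R_i(y,t):=\gamma(1)$ is nonexpansive wherever it is defined.

To prove existence for $t\ne0$, put $J:=\{j\ne i\mid d_j(y)=0\}$. Let $g=\nu_i+\sum_{j\in J}a_j\nu_j$ have the least norm among such vectors with all $a_j\ge0$. For $j\in J$, optimality gives $\langle g,\nu_j\rangle\ge0$, with equality if $a_j>0$. If $a_j=0$, Proposition 2.1 gives the opposite inequality. Therefore
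$$\langle g,\nu_j\rangle=0\ \ (j\in J),\qquad\langle g,\nu_j\rangle\le0\ \ (j\ne i),\qquad\langle g,\nu_i\rangle=\|g\|^2.$$

If $d_i(y)=0$, then $g\ne0$, because $\langle g,y_0-y\rangle>0$ for $y_0\in\operatorname{int}K$. If $g=0$, the constant curve satisfies (5.1). Otherwise, move from $y$ in the direction $g$ so that
$$d_i(\gamma(s))^2=d_i(y)^2+st^2\|g\|^2.$$
This curve satisfies (5.1) until another $d_j$ vanishes. At that moment we enlarge $J$ and restart. There are finitely many restarts, and each $d_j$ with $j\ne i$ is nonincreasing along the resulting trajectory. So $R_i$ is defined everywhere and satisfies (i).

Assertion (ii) is trivial for $t=0$. For $t\ne0$, put
$$\theta:=d_i(z')/d_i(z),\qquad t':=\theta t,\qquad\gamma'(s):=z'+\theta(\gamma(s)-z).$$
Then $d_i(\gamma')=\theta d_i(\gamma)$, and for $j\ne i$ we have
$$d_j(\gamma'(s))=d_j(z')+\theta\big(d_j(\gamma(s))-d_j(z)\big)\ge0.$$
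If $d_j(\gamma(s))=0$, then $d_j(z)=d_j(z')=0$, so $d_j(\gamma'(s))=0$. Hence $\gamma'$ is a $t'$-trajectory from a point $y'\in K(y)$ to $z'$. For this pair of curves, (5.2) holds with equality. Integrating it gives (ii). □

**Theorem 5.3** (ranges of isometrically regular mappings on Hilbert spaces) *For a nonempty subset $K$ of a Euclidean space, the following are equivalent:*

(a) *$K$ is the range of an isometrically regular mapping on some Hilbert space.*

(b) *$K$ is the range of an isometrically regular mapping on $\ell_2$.*

(c) *$K$ is a nonobtuse polyhedron.*

*Proof* Clearly (b) implies (a).

Assume (a). By Propositions 3.4 and 2.1, it suffices to exclude adjacent facets $F_1,F_2$ whose angle $\alpha$ satisfies $-1<\cos\alpha<0$. Suppose that such facets exist, and take $y\in\operatorname{ri}(F_1\cap F_2)$. Let $a$ and $b$ be the unit vectors orthogonal to $F_1\cap F_2$ that point from $y$ into $F_1$ and $F_2$, respectively. Then
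$$b=(\cos\alpha)a+(\sin\alpha)\nu_1,\qquad a=(\cos\alpha)b+(\sin\alpha)\nu_2.$$

Fix a frame $\sigma$ with linear part $U$. Lemma 5.1, applied to $F_1$ and $e=-U\nu_1$, gives frames $\sigma_k$ with
$$\sigma_k(y)\to\sigma(y),\qquad U_ka\to Ua,\qquad\limsup_k\langle U_k\nu_1,U\nu_1\rangle\le0.$$
Consequently, $\limsup_k\langle U_kb,Ub\rangle\le\cos^2\alpha$.

Apply the lemma again to each $\sigma_k$, now with $F_2$ and $e=Ub$. A diagonal choice gives frames $\tilde\sigma_k$ with linear parts $V_k$ such that
$$\tilde\sigma_k(y)\to\sigma(y),\qquad V_kb-U_kb\to0,\qquad\liminf_k\langle V_k\nu_2,Ub\rangle\ge0.$$
Since $\cos\alpha<0$, we obtain $\liminf_k\langle V_ka,Ub\rangle\ge\cos^3\alpha>\cos\alpha$.

On the other hand, $\|\tilde\sigma_k(y+\delta a)-\sigma(y+\delta b)\|\ge\delta\|a-b\|$ for a small fixed $\delta>0$. This yields $\limsup_k\langle V_ka,Ub\rangle\le\cos\alpha$, a contradiction. Hence (c) holds.

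Now assume (c), and let $K$ have $l$ facets. If $l=0$, use an orthogonal projection. Otherwise, let $i_1,i_2,\dots$ run cyclically through $1,\dots,l$. On the spaces $X_k:=Y\oplus\mathbb R^k$, define
$$f_0:=\Pi_K,\qquad f_k(x,t):=R_{i_k}\big(f_{k-1}(x),t\big).$$
These mappings are nonexpansive and extend one another. They therefore determine a nonexpansive mapping $f\colon Y\oplus\ell_2\to K$.

For each $x\in X_k$ and $z'\in K(f_k(x))$, there is $x'\in X_k$ such that

$$f_k(x')=z'\quad\text{and}\quad\|x'-x\|=\|z'-f_k(x)\|. \tag{5.3}$$

For $k=0$, take $x':=x+z'-\Pi_Kx$. The inductive step is Lemma 5.2(ii).

Given $x\in X_k$, choose the next $l$ coordinates successively to be nonzero and sufficiently small. By Lemma 5.2(i), each choice makes one more function $d_i$ positive while preserving the earlier strict inequalities. Hence the points of $\bigcup_kX_k$ that are mapped into $\operatorname{int}K$ are dense. At these points, (5.3) gives (1.1) for every $y\in K$. Thus the range of $f$ is $K$, and (1.1) extends to all $x$ by continuity. This proves (b). □

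## 6 Ranges of Mappings on Euclidean Spaces

By Theorem 5.3, every acute triangle is the range of an isometrically regular mapping on $\ell_2$. We now prove that a finite-dimensional domain permits only the angles $\pi/k$. The reduction to a planar range uses the following lemma.

**Lemma 6.1** (tangential limits) *Let $f\colon\mathbb R^n\to Y$ satisfy $\operatorname{lip}f(\bar x)\le1$ and $\operatorname{reg}f(\bar x)\le1$, and let $\tau_k\downarrow0$. Along a subsequence, the mappings*
$$f_k(v):=\big(f(\bar x+\tau_kv)-f(\bar x)\big)/\tau_k$$
*converge locally uniformly to an isometrically regular mapping $g$. Moreover, $f_k(\mathbb R^n)\to g(\mathbb R^n)$ and $f_k^{-1}(0)\to g^{-1}(0)$ in the Painlevé–Kuratowski sense.*

*Proof* The Arzelà–Ascoli theorem gives a nonexpansive limit $g$. Let $v\in\mathbb R^n$, and let $w_k\in f_k(\mathbb R^n)$ converge to $w$, possibly along a further subsequence. By RMR, there are $v_k\in f_k^{-1}(w_k)$ with
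$$\limsup_k\|v_k-v\|\le\|g(v)-w\|.$$
Every cluster point of $\{v_k\}$ lies in $g^{-1}(w)$. This gives the convergence of the ranges and property (1.1) for $g$. Taking $w_k=0$ gives the convergence of the zero fibers. □

Suppose that the range $K$ of an isometrically regular mapping on $\mathbb R^n$ is a cone. Replace $u\in K$ in (3.2) by $\tau u$, and let $\tau\to\infty$. The function $\langle u,f(\cdot)\rangle$ then has a global subgradient at every point, so

$$\langle u,f(\cdot)\rangle\ \text{ is convex for each }u\in K. \tag{6.1}$$

Put $e(t):=(\cos t,\sin t)$, $e_1:=e(0)$, $e_2:=e(\pi/2)$, and
$$K_\alpha:=\{re(t)\mid r\ge0,\ 0\le t\le\alpha\}.$$
The next two results concern an isometrically regular mapping $f$ with

$$f(\mathbb R^n)=K_\alpha,\qquad0<\alpha<\pi/2,\qquad\|f(x)\|=\|x\|\ \text{ for all }x. \tag{6.2}$$

Its frames are linear. The fiber $A:=f^{-1}(e_1)$ lies in the unit sphere. For $p\in A$, set
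$$N_p:=\{\rho Ue_2\mid\rho\ge0,\ U\in\mathcal U(p)\},\qquad L_p:=N_p\cap(-N_p).$$

**Lemma 6.2** (Lipschitz fields of two-sided normals) *Let $f$ be isometrically regular and satisfy (6.2). Then each $N_p$ is a closed convex cone. Moreover, $A$ is the union of countably many closed sets $A_j$, each of which carries a Lipschitz field of unit vectors $w_j(p)\in L_p$.*

*Proof* Theorem 4.1 with $\Theta=\{e_1\}$ gives

$$\widehat N(p;A)=N(p;A)=\mathbb Rp+N_p. \tag{6.3}$$

Thus $N_p=\widehat N(p;A)\cap p^\perp$ is closed and convex. By Lemma 5.1 and compactness, every $e\in\mathbb R^n$ has nonnegative inner product with some unit vector of $N_p$. Hence $N_p$ is not pointed, that is, $L_p\ne\{0\}$.

By (6.3) and polarity, $T(p;A)^\perp=\mathbb Rp+L_p$. Apply (3.2) with $u=(\tan\alpha)e_2$, and note that $\langle q,q'-q\rangle=-\frac12\|q'-q\|^2$ on the sphere. We obtain a constant $C$ such that

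$$|\langle w,q'-q\rangle|\le C\|w\|\,\|q'-q\|^2\quad\text{for all }q,q'\in A\text{ and }w\in T(q;A)^\perp. \tag{6.4}$$

Fix $p\in A$, let $V$ be the span of $T(p;A)$, and choose a basis $\{u_i\}$ of $V$ in $T(p;A)$. Let $q\in A$ with $\tau:=\|q-p\|$ small and positive. By (2.1) and (6.3), there are $q_i\in A$ such that $z_i:=(q_i-p)/\tau\to u_i$ as $\tau\to0$.

Estimate (6.4) at $p$ gives $\|z_i-\Pi_Vz_i\|=O(\tau)$. For a unit vector $w\in T(q;A)^\perp$, the same estimate at $q$, with $q'=q_i$ and $q'=p$, gives $\langle w,z_i\rangle=O(\tau)$. Since the vectors $\Pi_Vz_i$ converge to a basis of $V$, it follows that
$$\operatorname{dist}\big(w;T(p;A)^\perp\big)=\|\Pi_Vw\|=O(\tau).$$

For subspaces of equal dimension, such a bound controls the difference of the orthogonal projectors. Hence there is an integer $C_p$ such that
$$\|\Pi_{L_q}-\Pi_{L_p}\|\le C_p\|q-p\|\quad\text{for all }q\in A\text{ with }\dim L_q=\dim L_p.$$

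Divide $A$ into countably many sets according to $\dim L_p$, the integer $C_p$, and a coordinate vector $e$ with $\|\Pi_{L_p}e\|\ge n^{-1/2}$. On each of these sets, the field $\Pi_{L_p}e/\|\Pi_{L_p}e\|$ is Lipschitz. It extends to the closure with values in $L_p$, because $p\mapsto N_p$ has closed graph. □

**Theorem 6.3** (angles of planar ranges) *If $f$ is isometrically regular and satisfies (6.2), then $\pi/\alpha$ is an integer.*

*Proof* By Theorem 3.3(iii) and Rademacher's theorem, $x\mapsto U_x$ is differentiable almost everywhere on $O$. At a point of differentiability, let $H_y(x)$ be the derivative of $x\mapsto U_xy$, where $y\in\mathbb R^2$. This is the Hessian of $\langle y,f(\cdot)\rangle$, so it is symmetric and linear in $y$. It vanishes on the plane $U_x\mathbb R^2$, since the frame is constant on $U_x(\operatorname{int}K_\alpha)$.

Call $t\in\mathbb R$ *focal at $x$* if $\operatorname{rank}H_{e(t)}(x)<n-2$, and put
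$$\Lambda:=\{t\in\mathbb R\mid t\text{ is focal on a set of positive Lebesgue measure}\}.$$
Clearly $\Lambda+\pi=\Lambda$. We divide the argument into four steps.

**Step 1** *The set $\Lambda$ does not meet $(0,\alpha)$.* Differentiating the identity $U_xf(x)=x$ gives

$$H_{f(x)}(x)=I-U_xU_x^*=:Q_x, \tag{6.5}$$

an orthogonal projector of rank $n-2$. By (6.1), $H_y(x)$ is positive semidefinite for $y\in K_\alpha$. If $0<t<\alpha$, then $e(t)-\varepsilon f(x)\in K_\alpha$ for some $\varepsilon>0$. Thus $H_{e(t)}(x)\succeq\varepsilon Q_x$, and $t$ is not focal at $x$.

For the remaining steps, write
$$f(x)=(r,\rho),\qquad p=p(x):=U_xe_1,\qquad v:=x-rp=\rho U_xe_2,\qquad B(x):=\nabla p(x)=H_{e_1}(x).$$
The definition of $N_p$ shows that

$$p(rq+u)=q\quad\text{and}\quad f(rq+u)=(r,\|u\|) \tag{6.6}$$

whenever $q\in A$, $u\in N_q$, and $(r,\|u\|)\in\operatorname{int}K_\alpha$.

If $\sin t\ne0$, then (6.5) gives $\rho H_{e(t)}=\sin t\,\big(Q_x+(\rho\cot t-r)B\big)$. Hence such a number $t$ is focal at $x$ exactly when $\Delta_{\cot t}(x)=0$, where

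$$\Delta_c(x):=\det\big(I+(c\rho-r)B(x)\big). \tag{6.7}$$

Finally, let $S:=\{x\in O\mid v\in L_{p(x)}\}$. This set is relatively closed in $O$. It consists of the points whose frame remains a frame after reflection in $\mathbb Re_1$.

**Step 2** *If $S\ne O$, then $0\in\Lambda$.* Let $x\in O\setminus S$ be a point of differentiability, and take $0\ne w\in L_p$. By (6.6), $p(x+sw)=p(x)$ for small $|s|$, so $B(x)w=0$. The vectors $p$, $v$, and $w$ are linearly independent and lie in $\ker B(x)$. Thus $0$ is focal almost everywhere on the nonempty open set $O\setminus S$.

**Step 3** *We have $\Lambda=-\Lambda$.* Let $t\in\Lambda$. By periodicity, we may assume that $\sin t\ne0$. Put $c:=\cot t$, and let $Z$ be the set of points of differentiability at which $\Delta_c=0$. We must show that $\Delta_{-c}$ vanishes on a set of positive measure. Below we use the fact that two mappings that agree on a measurable set have the same derivative at each of its density points where both are differentiable.

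*Case 1: $|Z\cap S|>0$.* The mapping $\Psi(x):=rp-v=2rp-x$ is locally Lipschitz on $O$. By (6.6), it is an involution of $S$ that preserves $p$, $r$, and $\rho$. In particular, it preserves null subsets of $S$ in both directions.

For almost all $x\in S$, therefore, $\nabla\Psi(x)$ is invertible and $B(\Psi(x))\nabla\Psi(x)=B(x)$. Since $\nabla\Psi=2pp^*+2rB-I$ and $p^*B=0$, we get
$$\big[I+(-c\rho-r)B(\Psi(x))\big]\nabla\Psi(x)=(2pp^*-I)\big[I+(c\rho-r)B(x)\big].$$
Thus $\Delta_{-c}=0$ almost everywhere on $\Psi(Z\cap S)$, which has positive measure.

*Case 2: $|Z\setminus S|>0$.* By Lemma 6.2, there are an index $j$ and a compact set $E\subset Z\setminus S$ with $|E|>0$ and $p(E)\subset A_j$. Extend $w_j\circ p$ from $E$ to a Lipschitz mapping $\omega\colon\mathbb R^n\to\mathbb R^n$ with constant $\ell$.

For small $|s|$, the mapping $\Psi_s(x):=x+s\omega(x)$ is a bi-Lipschitz homeomorphism, and (6.6) gives

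$$p(\Psi_s(x))=p(x),\qquad f(\Psi_s(x))=\big(r,\|v+s\omega(x)\|\big)\qquad\text{for }x\in E. \tag{6.8}$$

Moreover,
$$\Psi_s(E)\subset E+|s|\mathbb B,\qquad|\Psi_s(E)|\ge(1-\ell|s|)^n|E|,\qquad\big|E+|s|\mathbb B\big|\to|E|\ \text{ as }s\to0.$$
Hence $E_s:=\{x\in E\mid\Psi_s(x)\in E\}$ has positive measure for all small $|s|$. By Fubini's theorem, there is a set $E'\subset E$ of positive measure each of whose points belongs to $E_s$ for infinitely many small $s$. Removing a null set, we may assume that $E'$ consists of density points of $E$ at which $\omega$ is differentiable.

Fix $x\in E'$, and consider the polynomial in two variables
$$P(s,\tau):=\det\big(I+s\nabla\omega(x)+(c\tau-r)B(x)\big).$$
If $x\in E_s$, then $\Psi_s(x)\in Z$, and differentiating the first identity in (6.8) gives
$$B(\Psi_s(x))\big(I+s\nabla\omega(x)\big)=B(x).$$
By (6.7) and the second identity in (6.8),
$$P\big(s,\|v+s\omega(x)\|\big)=\Delta_c(\Psi_s(x))\det\big(I+s\nabla\omega(x)\big)=0.$$

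Since $x\notin S$, the vector $v$ is not parallel to the unit vector $\omega(x)\in L_p$. Thus $\|v+s\omega(x)\|^2=(s+\beta)^2+\eta^2$ for some $\beta\in\mathbb R$ and $\eta>0$. So $P$ has infinitely many zeros on the hyperbola $\tau^2=(s+\beta)^2+\eta^2$. Both branches of this hyperbola are parameterized by
$$s+\beta=\tfrac\eta2\big(z-z^{-1}\big),\qquad\tau=\tfrac\eta2\big(z+z^{-1}\big),\qquad z\in\mathbb R\setminus\{0\}.$$

In the variable $z$, the function $P$ is a Laurent polynomial with infinitely many zeros, so it vanishes identically. In particular, $\Delta_{-c}(x)=P(0,-\rho)=0$. This holds for all $x\in E'$, which completes Step 3.

**Step 4** *Conclusion.* Composing $f$ with the reflection in the bisector of $K_\alpha$ preserves (6.2) and replaces $\Lambda$ by $\alpha-\Lambda$. Hence Step 3 also shows that $\Lambda$ is invariant under $t\mapsto2\alpha-t$.

The images of $(0,\alpha)$ under the group generated by $t\mapsto-t$ and $t\mapsto2\alpha-t$ cover $\mathbb R\setminus\alpha\mathbb Z$. By Step 1, therefore, $\Lambda\subset\alpha\mathbb Z$. If $\Lambda\ne\emptyset$, the equality $\Lambda+\pi=\Lambda$ gives $\pi\in\alpha\mathbb Z$.

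If $\Lambda=\emptyset$, then Step 2 applies at both boundary rays of $K_\alpha$. Thus every frame remains a frame after reflection in the line of either ray. By iteration, each frame $U$ satisfies
$$f(Ue(t))=e\big(\operatorname{dist}(t;2\alpha\mathbb Z)\big)\quad\text{for all }t\in\mathbb R.$$
Taking $t=2\pi$ again gives $\pi\in\alpha\mathbb Z$. □

We can now prove the principal result of the paper.

**Theorem 6.4** (ranges of isometrically regular mappings on Euclidean spaces) *A nonempty subset $K$ of a Euclidean space is the range of an isometrically regular mapping on some $\mathbb R^n$ if and only if it is a chamber of a discrete reflection group acting on its affine hull.*

*Proof* Sufficiency is Example 3.2(b).

Let $K$ be the range of an isometrically regular mapping $f$ on $\mathbb R^n$. By Theorem 5.3, it is a nonobtuse polyhedron. By the Poincaré–Coxeter theorem, it remains to show that each dihedral angle $\alpha<\pi/2$ has the form $\pi/k$.

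Take $\bar x$ with $f(\bar x)$ in the relative interior of the corresponding face of codimension two. Lemma 6.1 gives an isometrically regular mapping whose range is the tangent cone to $K$ at $f(\bar x)$. This cone is the orthogonal product of a subspace and a copy of $K_\alpha$. Projecting onto the second factor, we obtain an isometrically regular mapping $g$ with range $K_\alpha$.

The zero fiber
$$g^{-1}(0)=\{x\mid\langle e(\alpha/2),g(x)\rangle\le0\}$$
is convex by (6.1). Apply Lemma 6.1 to $g$ at a relative interior point of this fiber. We obtain an isometrically regular mapping $h$ with range $K_\alpha$ whose zero fiber is a subspace $V$. By (1.1), $\|h(x)\|=\operatorname{dist}(x;V)$.

Let $\sigma$ be a frame of $h$ through a point $x\in V^\perp$. Then $\sigma(0)\in V$ and $\|\sigma(0)-x\|=\|x\|$, so $\sigma(0)=0$. For $y\in K_\alpha$, it follows that
$$\|\sigma(y)\|=\|y\|=\operatorname{dist}(\sigma(y);V),$$
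and hence $\sigma(y)\in V^\perp$. The restriction of $h$ to $V^\perp$ is therefore isometrically regular and satisfies (6.2). Theorem 6.3 completes the proof. □

We give three consequences. A mapping $f$ between Euclidean spaces is a *Fan–Theobald–von Neumann system* [5, 6] if $\|f(x)\|=\|x\|$ and
$$\max\{\langle x,x'\rangle\mid f(x')=y\}=\langle f(x),y\rangle\quad\text{for all }x\in X\text{ and }y\in f(X).$$

**Corollary 6.5** (finite reflection groups of spectral systems) *The range of every Fan–Theobald–von Neumann system between Euclidean spaces is a chamber of a finite reflection group acting on its linear span.*

*Proof* Expanding squares gives (1.1). Since $f$ is nonexpansive and preserves norms, it is isometric, hence linear, along each ray from the origin. Thus its range is a cone, and Theorem 6.4 applies. □

For $0<r\le\infty$, a closed set $\Omega$ is *$r$-prox-regular* if the following holds. Whenever $z\in\Omega$ is a nearest point to $x\notin\Omega$, the point at distance $t$ from $z$ on the ray through $x$ has distance $t$ from $\Omega$, for all $0<t<r$. For $r=\infty$, this is equivalent to convexity. The next corollary extends the transfer principles for convex [4] and uniformly prox-regular [3] spectral sets.

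**Corollary 6.6** (transfer of convexity and prox-regularity) *Let $f$ be an isometrically regular mapping between Euclidean spaces, and let $W$ be the reflection group of its range $K$. For a nonempty closed set $\Theta\subset K$ and $0<r\le\infty$, the set $f^{-1}(\Theta)$ is $r$-prox-regular if and only if $W\Theta$ is.*

*Proof* Consider the following condition, which does not involve $f$. Whenever $y_0\in\Theta$ is a nearest point to $y\in K\setminus\Theta$ and $u:=(y-y_0)/\|y-y_0\|$, we have

$$y_0+tu\in K\quad\text{and}\quad\operatorname{dist}(y_0+tu;\Theta)=t\qquad\text{for }0<t<r. \tag{6.9}$$

By (1.1), $\operatorname{dist}(x;f^{-1}(\Theta))=\operatorname{dist}(f(x);\Theta)$.

Suppose that $f^{-1}(\Theta)$ is $r$-prox-regular, and lift $[y_0,y]$ by any frame. The ray along the lifted segment realizes the distance to $f^{-1}(\Theta)$ up to length $r$. So $f$ is isometric on that part of the ray, which gives (6.9).

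Conversely, any point and a nearest point to it in $f^{-1}(\Theta)$ lie on a common frame by Theorem 3.3(iv). Lifting (6.9) by this frame shows that $f^{-1}(\Theta)$ is $r$-prox-regular.

The same equivalence holds for $f_W$, and $f_W^{-1}(\Theta)=W\Theta$. □

The last consequence needs the optimal constants only in the limit at one point.

**Corollary 6.7** (pointbased description of normals to the range) *Let $f\colon\mathbb R^n\to Y$ be Lipschitz and RMR around $\bar x$ and directionally differentiable at $\bar x$. Assume that $\operatorname{lip}f(\bar x)\cdot\operatorname{reg}f(\bar x)=1$. Then $T(f(\bar x);f(\mathbb R^n))$ is a chamber of a finite reflection group acting on its span $Y_0$. If $\nu_1,\dots,\nu_l$ are the inner unit normals to its facets, that is, the simple roots of this group, then*
$$\widehat N\big(f(\bar x);f(\mathbb R^n)\big)=Y_0^\perp-\operatorname{cone}\{\nu_1,\dots,\nu_l\}.$$

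*Proof* After multiplying $f$ by a positive constant, both bounds equal one. Every limit in Lemma 6.1 is the directional derivative of $f$ at $\bar x$, so the range of this derivative is the contingent cone. Apply Theorem 6.4 and take polars. □

**Remark 6.8** (discussion of the assumptions) The finite dimension of the domain is essential in Theorem 6.4, as Theorem 5.3 shows. The value one is also essential. Compose $(x_1,x_2)\mapsto(|x_1|,|x_2|)$ with a suitable shear close to the identity. The product of the two constants is then arbitrarily close to one, while the range is an obtuse wedge. Finally, our theorems classify the ranges and not the mappings. Example 3.2(c) gives many inequivalent mappings with the same chamber.

## References

1. Berestovskii, V.N., Guijarro, L.: A metric characterization of Riemannian submersions. Ann. Global Anal. Geom. **18**, 577–588 (2000)
2. Bùi, H.T., Bùi, M.N., Clason, C.: Variational analysis in spectral decomposition systems. Preprint (2025)
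3. Daniilidis, A., Lewis, A.S., Malick, J., Sendov, H.: Prox-regularity of spectral functions and spectral sets. J. Convex Anal. **15**, 547–560 (2008)
4. Davis, C.: All convex invariant functions of hermitian matrices. Arch. Math. **8**, 276–278 (1957)
5. Gowda, M.S.: Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640 (2019)
6. Gowda, M.S., Jeong, J.: Commutativity, majorization, and reduction in Fan–Theobald–von Neumann systems. Results Math. **78**, 72 (2023)
7. Jeong, J., Gowda, M.S.: Transfer principles, Fenchel conjugate, and subdifferential formulas in Fan–Theobald–von Neumann systems. J. Optim. Theory Appl. **202**, 1242–1267 (2024)
8. Kapovitch, V., Lytchak, A.: The structure of submetries. Geom. Topol. **26**, 2649–2711 (2022); arXiv:2007.01325
9. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
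10. Lange, C.: Orbifolds from a metric viewpoint. Geom. Dedicata **209**, 43–57 (2020)
11. Lewis, A.S.: Nonsmooth analysis of eigenvalues. Math. Program. **84**, 1–24 (1999)
12. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
13. Mordukhovich, B.S., Nam, N.M., Wang, B.: Metric regularity of mappings and generalized normals to set images. Set-Valued Var. Anal. **17**, 359–387 (2009)
14. Mordukhovich, B.S., Wang, B.: Restrictive metric regularity and generalized differential calculus in Banach spaces. Int. J. Math. Math. Sci. **2004**(50), 2653–2680 (2004)
15. Mordukhovich, B.S., Wu, P., Yang, X.: Relative well-posedness of constrained systems with applications to variational inequalities. Preprint (2022)
16. Münzner, H.F.: Isoparametrische Hyperflächen in Sphären. Math. Ann. **251**, 57–71 (1980)
17. Rataj, J., Zajíček, L.: On the structure of sets with positive reach. Math. Nachr. **290**, 1806–1829 (2017). (Contains Lipschitz properties of tangent spaces related to Lemma 6.2.)
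18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Terng, C.-L.: Isoparametric submanifolds and their Coxeter groups. J. Differential Geom. **21**, 79–107 (1985)
20. Vinberg, E.B., Shvartsman, O.V.: Discrete groups of motions of spaces of constant curvature. In: Geometry II, Encyclopaedia Math. Sci., vol. 29, pp. 139–248. Springer, Berlin (1993)
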